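# A short proof of the recovery bound for Joint Basis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the Tošić–Drewes error bound for Joint Basis Pursuit (JBP), a convex program that recovers two signals with a common sparse support in two different dictionaries. We keep the error fixed on the true support and replace the rest of it by an average of randomly chosen spikes. One variance computation then bounds the whole error, without sorting, thresholding or splitting into blocks. The proof is self-contained. It also removes one of the two terms of the original bound and halves the other.

## I. Introduction

An intensity image and a depth map of the same scene tend to have related features, although the shapes and magnitudes of these features differ. Tošić and Drewes [1] model such data by two dictionaries and two coefficient vectors with a shared support, and estimate the coefficients by JBP. Their main theorem bounds the estimation error under the restricted isometry property. Its proof adapts the block decomposition of Candès, Romberg and Tao [2].

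This paper derives a stronger bound from two inequalities. The first expresses the optimality of the JBP solution. The second comes from applying the restricted isometry property to a random sparse vector whose mean is the error. Such sampling is known as Maurey's empirical method [3], and our use of it is a variant of those in [4]–[6].

Section II describes what the known arguments require. Section III fixes the model, and Section IV states the theorem. Earlier work is credited in Section V. The Appendix contains the entire proof.

## II. Why not reuse an existing proof?

The restricted isometry property concerns sparse vectors, and the recovery error need not be sparse. The argument of [1], [2] deals with this by sorting the error outside the true support and cutting it into blocks of size $M$. It proves one estimate for the norm of the tail and another for the sum of the block norms. It then bounds the head and recombines head and tail.

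Two steps of this argument, as written in the arXiv version of [1], also need repair. The inequality between the $\ell_1$- and $\ell_2$-norms is used with the factor $\sqrt s$ on $s$ coefficient pairs, which have $2s$ entries. In addition, the norm of the error on the support together with the first block is replaced by its norm on the support alone. We rely on neither step.

One could instead quote the transfer principle of [5], [6]. Suppose that the columns of $\boldsymbol\Phi$ have norm at most $\beta$, and that $\|\boldsymbol\Phi\mathbf z\|_2\ge\lambda\|\mathbf z\|_2$ for all $(M+s)$-sparse $\mathbf z$. Then [6, Lemma 2.7] gives

$$
\lambda^2\|\mathbf w\|_2^2\le\|\boldsymbol\Phi\mathbf w\|_2^2+\frac{\beta^2-\lambda^2}{M+s-1}\|\mathbf w\|_1^2
$$

for every $\mathbf w$. With the usual estimate $\|\mathbf w\|_1\le2\sqrt s\,\|\mathbf w\|_2$ for the error, this requires $(M+s-1)\lambda^2>4s(\beta^2-\lambda^2)$. The theorem assumes only $M\lambda^2>s\beta^2$, so about a factor of four is lost when $\lambda/\beta$ is small. We avoid this loss by sampling only outside the support.

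## III. Intensity-depth signal model

Vectors and matrices are real and are written in bold. The vector $[\mathbf a;\mathbf b]$ stacks $\mathbf a$ on $\mathbf b$, and $\mathbf e_i$ is the $i$-th standard basis vector. For $\mathcal T\subseteq\{1,\dots,N\}$, the vector $\mathbf w_{\mathcal T}$ agrees with $\mathbf w$ on $\mathcal T$ and vanishes on the complement $\mathcal T^C$. A vector is $S$-sparse if it has at most $S$ non-zero entries.

The model is that of [1]. We are given dictionaries $\boldsymbol\Phi^I,\boldsymbol\Phi^D$ with $N$ columns each, and signals with $\|\mathbf y^I\|_2=\|\mathbf y^D\|_2=f_0>0$. For some $0\le\eta<1$, the true coefficients $\mathbf a^0,\mathbf b^0\in\mathbb R^N$ satisfy

$$
\|\mathbf y^I-\boldsymbol\Phi^I\mathbf a^0\|_2\le\eta f_0,\qquad
\|\mathbf y^D-\boldsymbol\Phi^D\mathbf b^0\|_2\le\eta f_0,\qquad
|a_i^0|,|b_i^0|\le f_0\quad\forall i.
$$

The activity of the $i$-th pair is $x_i^0=\max\{|a_i^0|,|b_i^0|\}/f_0\in[0,1]$. Let $\mathcal T_0$ be the support of $\mathbf x^0$, and write $s=|\mathcal T_0|$. The imbalance between the two modalities is

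$$
\gamma=1-\min_{i\in\mathcal T_0}\frac{\min\{|a_i^0|,|b_i^0|\}}{\max\{|a_i^0|,|b_i^0|\}},
$$

with $\gamma=0$ if $\mathcal T_0$ is empty. The larger magnitude in a pair is $f_0x_i^0\le f_0$, so the smaller one falls short of it by at most $\gamma f_0$. That is,

$$
2f_0x_i^0\le|a_i^0|+|b_i^0|+\gamma f_0,\qquad i\in\mathcal T_0. \tag{1}
$$

## IV. Recovery bound for Joint Basis Pursuit

With the parameters $U=f_0$ and $\epsilon^I=\epsilon^D=\eta f_0$ of [1, Theorem 1], the program reads

$$
\begin{aligned}
\text{(JBP):}\quad&\min\ \sum_i x_i\quad\text{over }\mathbf x\in[0,1]^N,\ \mathbf a,\mathbf b\in\mathbb R^N\\
\text{subject to:}\quad&\|\mathbf y^I-\boldsymbol\Phi^I\mathbf a\|_2\le\eta f_0,\quad \|\mathbf y^D-\boldsymbol\Phi^D\mathbf b\|_2\le\eta f_0,\\
&|a_i|\le f_0x_i,\quad|b_i|\le f_0x_i\quad\forall i.
\end{aligned}
$$

The triple $(\mathbf x^0,\mathbf a^0,\mathbf b^0)$ is feasible. The assumption on the dictionaries is expressed through the block diagonal matrix $\mathbf A=\operatorname{diag}(\boldsymbol\Phi^I,\boldsymbol\Phi^D)$.

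**Definition 1** ([7]). The restricted isometry constant $\delta_S$ of $\mathbf A$ is the least $\delta\ge0$ for which every $S$-sparse $\mathbf z\in\mathbb R^{2N}$ satisfies

$$
(1-\delta)\|\mathbf z\|_2^2\le\|\mathbf A\mathbf z\|_2^2\le(1+\delta)\|\mathbf z\|_2^2 .
$$

Taking $\mathbf z$ to vanish on one modality shows that $\boldsymbol\Phi^I$ and $\boldsymbol\Phi^D$ each obey the same inequalities.

**Theorem 1.** *Let $M\ge1$ be an integer for which the denominator of*

$$
C=\frac{4\eta\sqrt M+\gamma s\sqrt{1+\delta_M}}{\sqrt{M(1-\delta_{M+s})}-\sqrt{s(1+\delta_M)}} \tag{2}
$$

*is positive. Then every optimal solution $(\mathbf x^*,\mathbf a^*,\mathbf b^*)$ of (JBP) satisfies*

$$
\big\|[\mathbf a^0;\mathbf b^0]-[\mathbf a^*;\mathbf b^*]\big\|_2^2\ \le\ \frac12C^2f_0^2\ \le\ \left[\frac sM\big(C+\gamma\sqrt s\big)^2+C^2\right]f_0^2 . \tag{3}
$$

The last expression is the bound of [1, Theorem 1], with the same constant $C$. The second inequality is immediate, and the Appendix proves the first.

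Positivity of the denominator is assumed within the proof in [1], and it cannot be dropped. To see this, let both dictionaries be the $5\times5$ identity with the extra column $(1,1,1,1,1)^{\mathsf T}/\sqrt5$. Take $\mathbf a^0=\mathbf b^0=(1,1,1,1,0,0)^{\mathsf T}$, $\eta=0$ and $M=1$. Then $f_0=2$, $\gamma=0$ and $\delta_5=2/\sqrt5<1$. The denominator is negative and $C=0$, so the bound would assert exact recovery. However, $\mathbf a=\mathbf b=\frac12(1,1,1,1,-1,\sqrt5)^{\mathsf T}$ is feasible with objective value $(5+\sqrt5)/4$, while the true coefficients need the larger value $2$.

## V. Relation to prior art

The closest arguments fall into two groups, according to how they pass from sparse vectors to general ones.

*Decomposition arguments* include the block method of [1], [2] described in Section II. We retain two of their ideas. One is the bound on the residual of the error, called the tube constraint in [2]. The other is the comparison of objective values, with the imbalance entering as an additive term $\gamma sf_0$, as in [1, Lemma 3]. Our version, inequality (5), is proved directly for the activity variables, so that one quantity controls both modalities.

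Cai and Zhang [8] replace blocks by a convex combination. They keep the large entries of the error fixed and write the remainder as an average of sparse vectors. This gives sharp recovery thresholds for $\ell_1$-minimization, which we do not pursue. It takes a thresholding step, a polytope lemma proved by induction, and a quadratic identity with tuned parameters. Independent sampling provides a sufficient average here without these steps.

*Sampling arguments* go back to Maurey [3]. Rudelson and Zhou [4] used his method to approximate vectors in an $\ell_1$-cone by sparse ones, retaining the large coordinates and sampling the others. Oliveira [5, Lemma 5.1] and Lecué and Mendelson [6, Lemma 2.7] sample all coordinates and average a quadratic form. They thereby need only a lower isometry bound and the column norms. Lemma 1 below is a small variant of their computation, with the support left unsampled, and we claim no novelty for the technique. Our contribution is to show that this variant and (5) prove the JBP bound over its full range of parameters.

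## VI. Conclusion

We have derived the JBP recovery bound from one variance computation and one comparison of objective values. The error is estimated as a whole, so the term of the original bound that accounts for the tail is not needed. The upper isometry inequality is used only on single columns. Theorem 1 therefore remains true with $\delta_1$ in place of $\delta_M$ in (2), and $\delta_1=0$ for dictionaries with unit-norm atoms.

## Appendix

### A. Proof of Theorem 1

We begin with an inequality for a single dictionary.

**Lemma 1.** *Let $\lambda\ge0$. Suppose that the $N$ columns of $\boldsymbol\Phi$ have Euclidean norm at most $\beta$, and that $\|\boldsymbol\Phi\mathbf z\|_2\ge\lambda\|\mathbf z\|_2$ for all $(M+s)$-sparse $\mathbf z$. Then every $\mathbf w\in\mathbb R^N$ satisfies*

$$
\lambda^2\|\mathbf w\|_2^2\le\|\boldsymbol\Phi\mathbf w\|_2^2+\frac{\beta^2}{M}\|\mathbf w_{\mathcal T_0^C}\|_1^2 . \tag{4}
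$$

*Proof.* Put $r=\|\mathbf w_{\mathcal T_0^C}\|_1$. If $r=0$, the hypothesis applies to $\mathbf w$ itself. Otherwise, let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_M$ be independent random vectors, each equal to $r\operatorname{sign}(w_i)\mathbf e_i$ with probability $|w_i|/r$, for $i\notin\mathcal T_0$. The vector

$$
\mathbf z=\mathbf w_{\mathcal T_0}+\frac1M(\boldsymbol\xi_1+\dots+\boldsymbol\xi_M)
$$

is $(M+s)$-sparse and has mean $\mathbf w$. By convexity, the hypothesis, and additivity of variance,

$$
\lambda^2\|\mathbf w\|_2^2\le\lambda^2\,\mathbb E\|\mathbf z\|_2^2\le\mathbb E\|\boldsymbol\Phi\mathbf z\|_2^2
=\|\boldsymbol\Phi\mathbf w\|_2^2+\frac{\mathbb E\|\boldsymbol\Phi\boldsymbol\xi_1\|_2^2-\|\mathbb E\,\boldsymbol\Phi\boldsymbol\xi_1\|_2^2}{M}.
$$

Since $\|\boldsymbol\Phi\boldsymbol\xi_1\|_2\le\beta r$, inequality (4) follows. ∎

*Proof of Theorem 1.* Set

$$
\mathbf u=\mathbf a^*-\mathbf a^0,\qquad\mathbf v=\mathbf b^*-\mathbf b^0,\qquad
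H=\sqrt2\,\big\|[\mathbf u;\mathbf v]\big\|_2,\qquad R=f_0\sum_{i\notin\mathcal T_0}x_i^* .
$$

We must show that $H\le Cf_0$. First,

$$
2R\ \le\ \sum_{i\in\mathcal T_0}2f_0(x_i^0-x_i^*)\ \le\ \sum_{i\in\mathcal T_0}\big(|u_i|+|v_i|+\gamma f_0\big)\ \le\ \sqrt s\,H+\gamma sf_0 . \tag{5}
$$

The first step is the optimality relation $\sum_ix_i^*\le\sum_ix_i^0$. The second uses (1), the constraint $|a_i^*|+|b_i^*|\le2f_0x_i^*$ and the triangle inequality. The third is the Cauchy–Schwarz inequality for $2s$ entries.

Outside $\mathcal T_0$ the true coefficients vanish, so $|u_i|,|v_i|\le f_0x_i^*$ there. Hence $\|\mathbf u_{\mathcal T_0^C}\|_1$ and $\|\mathbf v_{\mathcal T_0^C}\|_1$ are at most $R$. Since the true and the optimal coefficients are both feasible, $\|\boldsymbol\Phi^I\mathbf u\|_2$ and $\|\boldsymbol\Phi^D\mathbf v\|_2$ are at most $2\eta f_0$.

Apply Lemma 1 to $(\boldsymbol\Phi^I,\mathbf u)$ and to $(\boldsymbol\Phi^D,\mathbf v)$, with $\lambda=\sqrt{1-\delta_{M+s}}$ and $\beta=\sqrt{1+\delta_M}$. Adding the two inequalities and doubling gives

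$$
\lambda^2H^2\le(4\eta f_0)^2+\frac{\beta^2(2R)^2}{M}.
$$

Using $\sqrt{p^2+q^2}\le p+q$ for $p,q\ge0$, and then (5), we obtain

$$
\lambda\sqrt M\,H\le4\eta f_0\sqrt M+\beta\big(\sqrt s\,H+\gamma sf_0\big).
$$

As $\lambda\sqrt M-\beta\sqrt s$ is the positive denominator in (2), this rearranges to $H\le Cf_0$. ∎

## References

[1] I. Tošić and S. Drewes, "Learning joint intensity-depth sparse representations," *IEEE Trans. Image Process.*, vol. 23, no. 5, 2014. arXiv:1201.0566.

[2] E. J. Candès, J. Romberg and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, no. 8, 2006. arXiv:math/0503066.

[3] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[4] M. Rudelson and S. Zhou, "Reconstruction from anisotropic random measurements," *IEEE Trans. Inf. Theory*, vol. 59, no. 6, 2013.

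[5] R. I. Oliveira, "The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties," arXiv:1312.2903, 2013.

[6] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.*, vol. 19, no. 3, 2017. arXiv:1401.2188.

[7] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, 2005. arXiv:math/0502327.

[8] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, 2014. arXiv:1306.1154.
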